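\documentclass[onecolumn,nofootinbib,pra,aps]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{Ising models are hard to learn from metastable samples above $\eta=n^{-2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jayakumar, Lokhov, Misra and Vuffray showed that the couplings of an $n$-spin Ising model of bounded width can be learned from $O(\log n)$ samples of any distribution that violates detailed balance for Glauber dynamics by $o(1/n)$. We determine how far this extends to distributions that are only metastable, meaning that one step of the chain moves them by at most $\eta$ in total variation. The critical exponent is two. For $\eta=o(n^{-2})$, a standard entropy argument shows that $O(\log n)$ samples still suffice. Our main result is a matching lower bound. For every small $\kappa>0$ there is a constant width at which every estimator needs $n^{\Omega(\kappa)}$ samples from an $n^{-2+\kappa}$-metastable distribution, even to decide whether one specified coupling equals $1$ or $3$. The bound is information-theoretic, and all spins are observed. The hard models keep two spins out of equilibrium for nearly $n$ sweeps, while their snapshots imitate equilibrium at the wrong coupling.
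\end{abstract}
\maketitle

\section{Introduction}

A Markov chain that has not mixed can still reveal its stationary distribution. Jayakumar, Lokhov, Misra and Vuffray~\cite{JLMV} made this precise using two notions of being nearly at rest. A distribution is \emph{$\eta$-metastable} if one step of the chain changes it by at most $\eta$. It is \emph{$\eta$-strongly metastable} if it violates detailed balance by at most $\eta$. For Glauber dynamics on $n$ Ising spins, they proved that the pseudo-likelihood (PL) estimator recovers the couplings from $O(\log n)$ samples of a strongly metastable distribution with $\eta=o(1/n)$.

The weaker notion is the one that a sampler provides directly. Stopping any chain at a uniformly random step among the first $T$ gives a $1/T$-metastable distribution. The discussion in~\cite{JLMV} therefore leads to a question: how much of the learning guarantee survives under metastability alone?

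One might expect all of it to survive. When $\eta=o(1/n)$, every spin is updated many times before the distribution changes appreciably, so each spin seems to have time to equilibrate with its neighbors. If a few spins fail to do so, an estimator that sees the whole system might detect what drives them and correct for it. We show that both expectations are wrong, all the way down to $\eta=n^{-2+\kappa}$.

\subsection{Prior work and motivation}

With equilibrium samples, bounded-width Ising models have sample complexity $\Theta(\log n)$ at constant accuracy~\cite{SW,VMLC,KM,WSD}. They can also be learned from a trajectory of Glauber dynamics~\cite{BGS,GM}. As in~\cite{JLMV}, our learner sees independent snapshots and no transitions.

Liu et al.~\cite{LMRRW} used entropy production to show that slowly mixing chains reach local equilibrium in polynomial time. Bergamaschi, Chen and Vazirani~\cite{BCV} derived approximate detailed balance from approximate stationarity, at a loss that depends on the system size. Our upper bound is a routine combination of these ideas with the analysis of PL, and is included only to locate the threshold.

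The closest recent work concerns quantum lattice Hamiltonians. Wang, Ye and Chen~\cite{WYC} learn them from $O(\log n)$ copies of a metastable state. Their error floor is a power of the drift $\epsilon$ times a power of $n$, where $\epsilon$ corresponds to our $2n\eta$. They ask whether the dependence on $n$ is necessary. It disappears if the state is assumed metastable for each local term of the generator separately~\cite{WYC,Ber,Yang}. The known lower bounds on the error floor~\cite{WYC,Yang} are linear in the drift and independent of $n$, so they vanish when $\eta=o(1/n)$. We prove a constant error at drift $O(n^{-1+\kappa})$, for all estimators that use a small polynomial number of samples. Our models are classical but not geometrically local, so the lattice question remains open.

Two ideas in the construction have earlier sources. Driving a system so that it stays in the instantaneous equilibrium of another energy function is the idea behind shortcuts to isothermality~\cite{LQT}. Running directed circuits inside a symmetric network, with geometrically decreasing scales and a clock that supplies energy, is known for Hopfield networks~\cite{SO}. We put the scales into the sizes of groups of spins, which also suppresses noise in the manner of von Neumann~\cite{vN}. The main new difficulty is to make two different circuits statistically indistinguishable when all their parts are visible.

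\subsection{Extended summary of results}

Informally, our result is the following.

\emph{The number of metastable samples needed to learn a bounded-width Ising model is logarithmic in $n$ below $\eta=n^{-2}$, and at least polynomial in $n$ above it.}

Section~\ref{sec:results} gives the precise statements. The lower bound compares two families of models, labeled $s=0$ and $s=1$. Section~\ref{sec:construction} builds them from three parts.

The first part is a \emph{pair} of spins. With coupling $3$ and suitable periodic fields, the pair has at every instant exactly the Gibbs distribution of a pair with coupling $1$. A snapshot of the pair alone cannot tell whether its fields are moving or frozen.

The fields must come from other spins, which could reveal the motion. The second part is therefore a \emph{relay}, which carries a periodic signal to the pair along any one of $R=n^{\Omega(\kappa)}$ routes. We design it so that a moving signal for $s=1$ looks the same as a frozen signal for $s=0$. Each route has an unknown phase offset and an unknown small perturbation, which masks the thermal fluctuations. The learner cannot separate the two cases until it sees some route twice.

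The third part is a \emph{clock}, which is the same in both families. It uses fewer than $n$ spins to produce a periodic signal for $n^{1-\kappa}$ sweeps. Averaging over this lifetime gives $\eta\le n^{-2+\kappa}$.

\section{Definitions of metastability}

An Ising model on $\sigma\in\{-1,1\}^n$ is the distribution
$\mu(\sigma)\propto\exp(\sum_{u<v}\theta_{uv}\sigma_u\sigma_v+\sum_u\theta_u\sigma_u)$.
Its local fields are $H_u=\theta_u+\sum_{v\ne u}\theta_{uv}\sigma_v$, and its \emph{width} is $\max_u(|\theta_u|+\sum_{v\neq u}|\theta_{uv}|)$. A step of Glauber dynamics $P$ picks a uniformly random spin $u$ and resamples it with mean $\tanh H_u$.

\begin{definition}[Metastability and strong metastability~\cite{JLMV}]
A distribution $\nu$ is $\eta$-metastable if $|\nu-\nu P|_{TV}\le\eta$. It is $\eta$-strongly metastable if
$\frac12\sum_{\sigma,\sigma'}|P(\sigma'|\sigma)\nu(\sigma)-P(\sigma|\sigma')\nu(\sigma')|\le\eta$.
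\end{definition}

We work in continuous time with generator $\Lc=n(P-I)$, so that each spin is updated at rate one. Let $\tau$ be a bounded stopping time, and let
\begin{equation}\label{eq:occ}
\nu=\frac{1}{\E\tau}\,\E\int_0^\tau\delta_{\sigma(t)}\,dt .
\end{equation}
By Dynkin's formula, $(\E\tau)\,\nu\Lc$ is the difference of the laws of $\sigma(\tau)$ and $\sigma(0)$. Hence $\nu$ is $1/(n\E\tau)$-metastable. Our hard distributions are mixtures of such occupation measures.

\section{Limits of learning from metastable distributions}\label{sec:results}

The PL estimator of~\cite{JLMV} minimizes, for each $u$, the empirical mean of $\log(1+e^{-2\sigma_uH_u})$ over coefficient vectors of $\ell_1$ norm at most $\gamma$.

\begin{theorem}[Learning below the threshold]\label{thm:upper}
Let $\nu$ be $\eta$-metastable for an Ising model of width at most $\gamma$. Given $M$ independent samples from $\nu$, the PL estimator satisfies, with probability at least $1-\delta$,
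\[
\max_{u\ne v}|\hat\theta_{uv}-\theta_{uv}|\le C_\gamma\left(n^2\eta+\frac{\log(n/\delta)}{M}\right)^{1/4}.
\]
\end{theorem}

The short proof is in Appendix~\ref{app:upper}. Our main result says that no estimator can lower the exponent in $n^2\eta$.

\begin{theorem}[Lower bound above the threshold]\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every $\kappa\in(0,1/2]$ there is a constant $\gamma$ such that, for all large $n$ and every estimator $\hat\theta_{12}$ using $M\le n^{c\kappa}$ independent samples, there exist an $n$-spin Ising model of width at most $\gamma$ with $\theta_{12}\in\{1,3\}$, and an $n^{-2+\kappa}$-metastable distribution $\nu$ of its Glauber dynamics, for which
\[
\Pr\nolimits_{\nu^{\otimes M}}\big(|\hat\theta_{12}-\theta_{12}|\ge1\big)\ge\tfrac12-o(1).
\]
\end{theorem}

If these distributions were strongly metastable with the same $\eta$, then $O(\log n)$ samples would suffice by~\cite{JLMV}. Dropping approximate detailed balance therefore raises the sample complexity exponentially.

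\section{Construction of the hard models}\label{sec:construction}

We use the scales
\[
N=\lfloor n^{\kappa/C_1}\rfloor,\qquad R=2^K\in(N^{c_0}/2,N^{c_0}],\qquad D=\lceil\log^2n\rceil,\qquad W=D^5 .
\]
Here $C_1$ is a large absolute constant and $c_0\le1/4000$ is a small one. The abbreviation w.h.p.\ means with probability $1-O(n^{-5})$. Distances between distributions are in total variation. Periodic functions have period $2\pi$.

A \emph{block} $B$ is a set of spins with identical couplings and fields, and $X_B$ is its average spin. A \emph{link} of weight $w$ from $B'$ to $B$ couples every spin of $B'$ to every spin of $B$ with strength $w/|B'|$. It adds $wX_{B'}$ to the field on $B$. Since couplings are symmetric, it also adds the \emph{reaction} $w(|B|/|B'|)X_B$ to the field on $B'$.

\subsection{A driven pair that looks like equilibrium}

\begin{proposition}\label{prop:pair}
There are $\omega>0$ and real-analytic periodic functions $h^0,h^1:\mathbb R\to\mathbb R^2$ with the following property. Let $\pi_\varphi\propto\exp(\sigma_1\sigma_2+h^0(\varphi)\cdot\sigma)$, and let $\Lc^s_\varphi$ be the two-spin generator with coupling $1+2s$ and fields $h^s(\varphi)$. Then
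\[
\pi_\varphi\Lc^s_\varphi=s\omega\,\partial_\varphi\pi_\varphi,\qquad s\in\{0,1\}.
\]
\end{proposition}

So if the phase $\varphi$ advances at speed $s\omega$, the law $\pi_\varphi$ solves the forward equation for both values of $s$. The proof is in Appendix~\ref{app:pair}.

\subsection{A relay that hides motion}

A large block follows a curve $x(\varphi)$ at speed $s\omega$ if its field is $\artanh(x+s\omega x')$. The next proposition gives one family of curves from which these fields can be formed linearly at both speeds. Write $\|F\|_q=\sup_lq^{-|l|}|\hat F(l)|$, where $\hat F(l)$ are the Fourier coefficients of $F$.

\begin{proposition}\label{prop:signal}
There are absolute constants $q\in(0,1)$ and $g_0\ge1$, a periodic curve $x:\mathbb R\to\mathbb R^{2D}$, and real matrices $A^s,C^s$ whose rows and columns have $\ell_1$ norm at most $g_0$, such that for $s\in\{0,1\}$, coordinatewise,
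\[
|x+s\omega x'|\le\tfrac12,\qquad A^sx=\artanh(x+s\omega x')+O(q^{D/2}),\qquad C^sx=h^s+O(q^{D/2}).
\]
Moreover $\|x_a\|_q\le g_0$ and $\|(1-(x_a+s\omega x_a')^2)^{-1}\|_q\le g_0$ for every coordinate $a$.
\end{proposition}

The proof is in Appendix~\ref{app:signal}. Now fix $s$, and put $g=4g_0$ and $\rho=\lceil16g^2\rceil$. The relay has layers $k=0,\dots,K$. Layer $k$ consists of blocks of size $N\rho^{K-k}$, indexed by $\{0,1\}^K\times\{1,\dots,2D\}$. Let $U_k$ be the $R\times R$ matrix that acts as $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ on the $k$-th bit, so $U_k^TU_k=2I$. Define
\[
A_{K+1}=0,\qquad A_k=A^s-2\rho^{-1}A_{k+1}^T\quad(0\le k\le K).
\]
The rows and columns of $A_k$ have $\ell_1$ norm at most $2g_0$. Link layer $k-1$ to layer $k$ with weight matrix $U_k\otimes A_k$. Let $J$ be the matrix of these weights and their reactions. Link the $2D$ blocks of layer $K$ with bit string $0$ to spins $1,2$ with weights $C^s$, and set $\theta_{12}=1+2s$. We call the relay and the pair together the \emph{load}. For small $c_0$ it has at most $N^2$ spins.

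For a route $j\in\{0,1\}^K$, let $v_0$ be the $j$-th basis vector and let $v_k=U_kv_{k-1}$. The entries of $v_k$ lie in $\{0,\pm1\}$, and $v_K(0)=1$. Let $\bar x_j(\varphi)$ be the vector equal to $v_k\otimes x(\varphi)$ on layer $k$. This vector does not depend on $s$. Put $f=\bar x_j+s\omega\bar x_j'$.

Let $I^s_j(\varphi)$ be the external field equal to $v_0\otimes A_0x(\varphi)$ on layer $0$ and zero elsewhere. In the state $\bar x_j$, the total field on layer $k$ is $v_k\otimes(A_k+2\rho^{-1}A_{k+1}^T)x=v_k\otimes A^sx$. Since $\tanh$ is odd,
\begin{equation}\label{eq:relay}
\tanh(J\bar x_j+I^s_j)=f+O(q^{D/2}).
\end{equation}

Thus the two relays have the same mean states. Their fluctuations differ, and we hide this with a \emph{mask} $b$, whose coordinates $b_B$ are independent and uniform on $[-N^{-0.4},N^{-0.4}]$. The field that shifts the mean state by $b$, to first order, is
\begin{equation}\label{eq:input}
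(I^s_{j,b})_B=(I^s_j)_B+\frac{b_B}{1-f_B^2}-(Jb)_B .
\end{equation}

\begin{proposition}\label{prop:relay}
If $c_0$ is small enough, there are distributions $\Pi^s_{j,\varphi,b}$ and $\Pi_{j,\varphi}$ on the states of the load such that:
\begin{enumerate}
\item[(a)] Suppose the external fields on the relay are within $N^{-3}$ of $I^s_{j,b}(\varphi+s\omega(t-W))$ for $0\le t\le W$. From any initial state, the law of the load at time $W$ is within $1/R$ of $\Pi^s_{j,\varphi,b}$.
\item[(b)] For both values of $s$, the average $\E_b\Pi^s_{j,\varphi,b}$ is within $1/R$ of $\Pi_{j,\varphi}$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:relay}.

\subsection{A clock with nearly linear lifetime}

The clock runs in cycles. Each cycle consists of a short reset followed by a long stretch of accurate output. The clock also forgets its past, so the reaction of the load cannot build up into a visible trace.

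\begin{proposition}\label{prop:clock}
If $C_1$ is large enough, there is an Ising model on at most $n/2$ spins, of width bounded in terms of $\kappa$, with the following properties. It has output blocks of size at least $N^{12}$, an initial state $\sigma^j$ for each route $j$, and stopping times $0=\tau_1\le\dots\le\tau_L$ determined by its path. Here $n^{1-\kappa}\le L\le n$ and $\tau_{m+1}-\tau_m\le N$. For $2D<m<L$ there are laws $Q_{j,m}$ on clock paths such that:
\begin{enumerate}
\item[(a)] Attach any load of at most $N^2$ spins, each receiving links of total absolute weight at most $\log n$ from the output blocks, and start the clock at $\sigma^j$. The law of the joint path on $[\tau_m,\tau_{m+1})$, with time measured from $\tau_m$, is within $N^{-2}$ of a law of the following form. The clock path has law $Q_{j,m}$. Given this path and its own initial state, the load follows Glauber dynamics in the fields that the path produces.
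\item[(b)] The mean duration of a path under $Q_{j,m}$ is at least $N^{1/2000}$.
\item[(c)] For each route $j'$, each $s$, and each real periodic $F$ with $\|F\|_q<\infty$, there is an affine function $\Lambda_{j',s}[F]$ of the output block averages, with coefficients of $\ell_1$ norm $O(\|F\|_q)$. It does not depend on $j$ or $m$. There is a phase $\psi$, determined by the path, such that w.h.p.\ under $Q_{j,m}$, for all $j',s,F$ and all times $t\ge W$ in the path,
\[
\Lambda_{j',s}[F]=\mathbf 1_{j'=j}\,F\big(s(\psi+\omega t)\big)+O(\|F\|_qN^{-4}).
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:clock}.

To assemble the model, draw a hidden table $\zeta=(\phi_j,b_j)_j$ of independent uniform phases and masks. Give each relay block $B$ the field
\begin{equation}\label{eq:wire}
\sum_{j}\Lambda_{j,s}\big[(I^s_{j,b_j})_B(\phi_j+\cdot)\big]
\end{equation}
through links from the clock. At most one of the functions in this sum has norm of order one, and the others have norm $O(N^{-0.4})$. The total weight is therefore $O(1)$. Add isolated spins with zero field to reach $n$ spins. The resulting Ising model $\theta(s,\zeta)$ has $\theta_{12}=1+2s$ and width bounded in terms of $\kappa$. Appendix~\ref{app:main} shows that these models prove Theorem~\ref{thm:main}.

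\section{Discussion}

It is observed in~\cite{JLMV} that learning guarantees for all metastable states would follow if the two notions of metastability differed by at most a factor $O(n)$ for Glauber dynamics, and it is conjectured there that the separation can be larger. Such a comparison would give the condition $\eta=o(n^{-2})$. Our results show that this exponent is the right one for learning from logarithmically many samples, whichever way the conjecture is decided.

Theorem~\ref{thm:main} has several limitations. The width grows as $\kappa\to0$, so we do not determine the threshold at each fixed width. The constant $c$ is small, and the theorem does not exclude learning from a larger polynomial number of samples. The models have unbounded degree and many weak couplings. We therefore prove no lower bound for structure learning with a minimum edge strength, or for lattices.

\begin{thebibliography}{99}
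\bibitem{JLMV} A. Jayakumar, A. Y. Lokhov, S. Misra and M. Vuffray, Discrete distributions are learnable from metastable samples, arXiv:2410.13800.
\bibitem{SW} N. Santhanam and M. Wainwright, Information-theoretic limits of selecting binary graphical models in high dimensions, IEEE Trans. Inf. Theory 58 (2012).
\bibitem{VMLC} M. Vuffray, S. Misra, A. Y. Lokhov and M. Chertkov, Interaction screening: efficient and sample-optimal learning of Ising models, NeurIPS (2016).
\bibitem{KM} A. Klivans and R. Meka, Learning graphical models using multiplicative weights, FOCS (2017).
\bibitem{WSD} S. Wu, S. Sanghavi and A. Dimakis, Sparse logistic regression learns all discrete pairwise graphical models, NeurIPS (2019).
\bibitem{BGS} G. Bresler, D. Gamarnik and D. Shah, Learning graphical models from the Glauber dynamics, arXiv:1410.7659.
\bibitem{GM} J. Gaitonde and E. Mossel, A unified approach to learning Ising models: beyond independence and bounded width, arXiv:2311.09197.
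\bibitem{LMRRW} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu, Locally stationary distributions: a framework for analyzing slow-mixing Markov chains, arXiv:2405.20849.
\bibitem{BCV} T. Bergamaschi, C.-F. Chen and U. Vazirani, A structural theory of quantum metastability: Markov properties and area laws, arXiv:2510.08538.
\bibitem{WYC} B. Wang, Q. Ye and C.-F. Chen, Efficient learning of quantum interactions from thermal metastable states, arXiv:2610.01538.
\bibitem{Ber} T. Bergamaschi, The stationarity test: a framework for learning quantum many-body systems from their thermal states, arXiv:2610.01074.
\bibitem{Yang} T.-H. Yang, Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test, arXiv:2611.01520.
\bibitem{LQT} G. Li, H. T. Quan and Z. C. Tu, Shortcuts to isothermality and nonequilibrium work relations, Phys. Rev. E 96, 012144 (2017).
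\bibitem{SO} J. \v{S}\'ima and P. Orponen, Continuous-time symmetric Hopfield nets are computationally universal, Neural Computation 15 (2003).
\bibitem{vN} J. von Neumann, Probabilistic logics and the synthesis of reliable organisms from unreliable components, in \emph{Automata Studies} (1956).
\bibitem{SSBD} S. Shalev-Shwartz and S. Ben-David, \emph{Understanding Machine Learning} (2014), Chapter 26.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $f=\nu/\mu$ and $G=\log(1+f)$. Since $\mu\ge2^{-n}e^{-2\gamma n}$, we have $0\le G\le2(1+\gamma)n$. For an edge $e=\{\sigma,\sigma'\}$ of the cube, use primes for values at $\sigma'$ and put $c_e=\mu\mu'/(\mu+\mu')$. Then
\[
\sum_ec_e\frac{(f-f')^2}{1+f+f'}\le\sum_ec_e(f-f')(G-G')=-\nu(\Lc G)\le2(1+\gamma)n^2\eta .
\]
Let $\epsilon_u=\E_\nu|\nu(\cdot|\sigma_{\setminus u})-\mu(\cdot|\sigma_{\setminus u})|_{TV}$. Summing over edges in direction $u$, we have $\epsilon_u=\sum c_e|f-f'|$ and $\sum c_e(1+f+f')\le2$. By Cauchy--Schwarz, $\epsilon_u^2\le4(1+\gamma)n^2\eta$.

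Fix $u$, and let $\hat H_u$ be the estimated field. The Rademacher bound for Lipschitz losses on an $\ell_1$ ball~\cite{SSBD} bounds its excess population loss by $C_\gamma\sqrt{\log(n/\delta)/M}$, simultaneously for all $u$ with probability $1-\delta$. As a function of $H\in[-\gamma,\gamma]$, the loss has derivative $\tanh H-\sigma_u$ and second derivative at least $e^{-2\gamma}$. So the excess loss is at least
$-4\gamma\epsilon_u+\frac12e^{-2\gamma}\E_\nu(\hat H_u-H_u)^2$.
Finally, for $v\ne u$,
\[
\E_\nu(\hat H_u-H_u)^2\ge(\hat\theta_{uv}-\theta_{uv})^2\,\E_\nu\mathrm{Var}_\nu(\sigma_v|\sigma_{\setminus v})\ge(\hat\theta_{uv}-\theta_{uv})^2(e^{-2\gamma}-4\epsilon_v).
\]
Combining these bounds with $|\hat\theta_{uv}-\theta_{uv}|\le2\gamma$ proves the theorem. \qed

\section{Technical lemmas for block dynamics}

Each update carries an independent uniform \emph{mark} in $[0,1]$. The spin becomes $+1$ if the mark is at most $(1+\tanh H_u)/2$. \emph{Coupled} copies of the dynamics share their update times and marks.

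\begin{lemma}[Changing the fields]\label{lem:kl}
Two dynamics with the same initial law and with fields $H,H'$ have path laws on $[0,T]$ at KL divergence at most $\frac12\E\int_0^T\sum_u(H_u-H_u')^2dt$.
\end{lemma}
\begin{proof}
One update contributes at most $(H_u-H'_u)^2/2$, because $(\log\cosh)''\le1$. Apply the chain rule.
\end{proof}

We always combine this lemma with Pinsker's inequality. Let $m_B$ be the average of $\tanh H_u$ over $B$, and write $\Fc[m](t)=\int_0^De^{-r}m(t-r)\,dr$.

\begin{lemma}[Averaging]\label{lem:avg}
W.h.p., $X_B=\Fc[m_B]+O(D^2|B|^{-1/2})$ for all blocks and all $t\in[D,n]$. For two coupled copies with $|\tanh H_u-\tanh H'_u|\le\alpha$ on $B$, where $\alpha\ge1/|B|$, w.h.p.\ for all $t\in[2D,n]$,
\[
X_B-X_B'=\Fc[m_B-m_B']+O\big(D^2\sqrt{\alpha/|B|}\big).
\]
\end{lemma}
\begin{proof}
We have $dX_B=(m_B-X_B)dt+d\mathcal M$, where the martingale $\mathcal M$ has jumps of size $O(1/|B|)$ at rate at most $|B|$. By Bernstein's inequality for martingales, w.h.p.\ it oscillates by $O(D|B|^{-1/2})$ on every unit interval. Integrating gives the first claim.

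W.h.p.\ every spin is updated in every interval of length $D$. So after time $D$, w.h.p.\ only $O(\alpha|B|D)$ spins of $B$ disagree between the copies. The martingale for $X_B-X_B'$ then jumps at rate $O(\alpha|B|D)$, and the same argument gives the second claim.
\end{proof}

When the hypothesis on $\alpha$ holds only w.h.p., we stop the process at its first failure.

A \emph{chain of gain} $g\ge1$ has layers $0,\dots,K$ of blocks, with $g=O(1)$ and $K=O(\log n)$. The field on a block in layer $k$ is an external field plus a linear function of layers $k-1$ and $k+1$. The coefficients on these layers have $\ell_1$ norm at most $g$ and $1/(16g)$ respectively. The relay is such a chain once the reaction of the pair is removed.

\begin{lemma}[Tracking and forgetting]\label{lem:chain}
Consider a chain whose blocks have size at least $S$. Suppose a trajectory $y(t)$ with entries in $[-1,1]$ satisfies $y_B=\Fc[\tanh H_B(y)]+O(\xi)$ for $D\le t\le T$, where $T\le n$. From any initial state, w.h.p.,
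\[
\max_B|X_B-y_B|=O\big((4g)^K(\xi+D^2S^{-1/2})\big)\qquad(D^2\le t\le T).
\]
Two coupled copies with the same external fields agree after time $D$, w.h.p.
\end{lemma}
\begin{proof}
Use the norm $\|y\|=\max_B(4g)^{-k(B)}|y_B|$, where $k(B)$ is the layer of $B$. The matrix of absolute weights has operator norm at most $g/(4g)+4g/(16g)=1/2$. By Lemma~\ref{lem:avg},
\[
\|X(t)-y(t)\|\le\tfrac12\sup_{[t-D,t]}\|X-y\|+O(\xi+D^2S^{-1/2}).
\]
Iterate $D$ times. For the last claim, let $d_B$ be the expected fraction of disagreeing spins in $B$, and let $w_{BB'}$ be the weights. Then $\dot d_B\le-d_B+\sum_{B'}|w_{BB'}|d_{B'}$, so $\|d(t)\|\le e^{-t/2}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:pair}}\label{app:pair}

The case $s=0$ is stationarity of the Gibbs distribution. For $s=1$, let $\pi\propto\exp(\sigma_1\sigma_2+h\cdot\sigma)$, and let $\tilde\Lc$ have coupling $3$ and fields $\tilde h$. Put $m_1=\tanh(h_1+\sigma_2)$ and $\tilde m_1=\tanh(\tilde h_1+3\sigma_2)$, and define $m_2,\tilde m_2$ symmetrically. Then
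\begin{equation}\label{eq:pair}
\frac{\pi\tilde\Lc}{\pi}=\sum_{u=1}^2\frac{(\tilde m_u-m_u)(\sigma_u-m_u)}{1-m_u^2}
=A(h,\tilde h)\,\sigma_1\sigma_2+V(h,\tilde h)\cdot\sigma+\text{const}.
\end{equation}
The coefficients $A$ and $V$ are analytic. By spin-flip symmetry, $A$ is even and $V$ is odd in $(h,\tilde h)$. At $h=0$,
\[
A(0,\tilde h)=\cosh^2(1)\big(a(\tilde h_1)+a(\tilde h_2)-2\tanh1\big),\qquad a(z)=\frac{\sinh6}{\cosh2z+\cosh6}.
\]
Along a ray $\tilde h=r(\cos\varphi,\sin\varphi)$, the sum $a(\tilde h_1)+a(\tilde h_2)$ has negative derivative for $r>0$. It starts at $2\tanh3>2\tanh1$, and its limit is at most $\tanh3<2\tanh1$. So $A(0,\cdot)$ has one simple zero on each ray. For small $h$, the implicit function theorem gives an analytic solution $\tilde h(h,\varphi)$ of $A=0$ on that ray. It satisfies $\tilde h(-h,\varphi+\pi)=-\tilde h(h,\varphi)$.

Consider the equation $dh/d\varphi=\omega^{-1}V(h,\tilde h(h,\varphi))$, and let $\Phi$ be its flow from $\varphi=0$ to $\varphi=\pi$. At $\omega^{-1}=0$ the flow is the identity. Hence, for large $\omega$, the equation $\Phi(h)+h=0$ has a solution near $0$. By symmetry, the corresponding trajectory extends to a solution with $h^0(\varphi+\pi)=-h^0(\varphi)$. It is periodic and analytic.

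Put $h^1(\varphi)=\tilde h(h^0(\varphi),\varphi)$. Both \eqref{eq:pair} and $\omega\,\partial_\varphi\log\pi_\varphi$ now equal $V\cdot\sigma$ plus a constant. Both have mean zero under $\pi_\varphi$, so they are equal. \qed

\section{Proof of Proposition~\ref{prop:signal}}\label{app:signal}

The difficulty is that $x'$ is less regular than $x$, which could force unbounded weights. We choose $x$ with a square-root singularity in the complex plane. There $x'$ blows up, but $\artanh$ turns the blow-up back into a square root.

Write $z=e^{\ii\varphi}$. Choose $q<1$ so that $h^0,h^1$ are holomorphic in a neighborhood of the annulus $\mathcal A=\{q\le|z|\le1/q\}$. Let $w=\sqrt{1-qz}$. Call a real periodic function \emph{regular} if it extends holomorphically to a neighborhood of $\mathcal A\setminus\{q,1/q\}$, and near $z=1/q$ agrees with a function of $w$ that is holomorphic at $0$. By reflection in the unit circle, it suffices to check this for $|z|\ge1$. For a small constant $\varepsilon>0$, define the regular functions
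\[
x_\pm=\varepsilon\big(c_\pm\sqrt{1-qz}+\bar c_\pm\sqrt{1-q/z}\big),\qquad c_\pm=e^{\pm\ii\pi/8}.
\]

\emph{The required fields are regular.} Let $f=x_\pm+s\omega x_\pm'$. On the unit circle $|f|\le1/2$ for small $\varepsilon$. We claim that $\artanh f$ and $(1-f^2)^{-1}$ are regular. For $s=0$ this holds because $|f|\le3\varepsilon$ on $\mathcal A$. For $s=1$ and $1\le|z|\le1/q$,
\[
f=-\frac{\ii\varepsilon\omega c_\pm}{2w}+O(\varepsilon).
\]
Since $|\arg w|\le\pi/4$, the first term has argument in $[-7\pi/8,-\pi/8]$. This sector is at distance $\sin(\pi/8)$ from $(-\infty,-1]\cup[1,\infty)$. For small $\varepsilon$, the function $f$ therefore avoids the cuts of the principal branch of $\artanh$. As a function of $w$, it has a simple pole at $0$. Near that point, $\artanh f=-\ii\pi/2+\artanh(1/f)$ and $(1-f^2)^{-1}$ are holomorphic in $w$. This proves the claim.

\emph{Regular functions are combinations of shifts of $x_\pm$.} We use Darboux's method. Let $a_l$ be the coefficient of $z^l$ in $\sqrt{1-z}$, so $a_l\neq0$ and $|a_l|\asymp l^{-3/2}$. Let $F$ be regular, and let $\beta$ be the coefficient of $w$ in its expansion. After subtracting the terms in $w,w^3,w^5$, the remainder is $C^3$ on $|z|=1/q$. Hence
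\[
\hat F(l)=q^la_l\big(\beta+O(1/l)\big)\qquad(l\ge1).
\]
In particular $\|F\|_q<\infty$. Also $\hat x_\pm(l)=\varepsilon c_\pm q^la_l$ for $l\ge1$, and $\hat x_\pm(0)\ne0$. Choose real $\lambda_\pm$ with $\varepsilon(\lambda_+c_++\lambda_-c_-)=\beta$. Then
\[
F=\lambda_+x_++\lambda_-x_-+\mathcal K*x_+ ,
\]
where the real kernel $\mathcal K$ has Fourier coefficients $O(1/(1+|l|))$. Thus $\mathcal K\in L^2$.

\emph{Discretization.} Let the coordinates of $x$ be $x_\pm(\varphi-\alpha)$, for the $D$ equally spaced angles $\alpha$. Truncate $\mathcal K$ to frequencies $|l|<D/2$, and replace the convolution by an average over these angles. This leaves the Fourier coefficients with $|l|<D/2$ unchanged, so the error is $O(q^{D/2})$. By discrete Parseval and Cauchy--Schwarz, the weights in the average have $\ell_1$ norm at most $\|\mathcal K\|_2$.

Applying this to the coordinates of $h^s$ gives $C^s$. Applying it to $\artanh(x_\pm+s\omega x_\pm')$ and shifting gives $A^s$. The latter consists of four circulant blocks, so its column norms are bounded as well. \qed

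\section{Proof of Proposition~\ref{prop:relay}}\label{app:relay}

Here $\lesssim$ hides factors $R^{O(1)}$, with an exponent independent of $c_0$. Such factors include $(4g)^K$, $\rho^K$, the number of blocks, and powers of $D$. We bound all errors in total variation by $\lesssim N^{-0.1}$, which is at most $1/R$ for small $c_0$.

Define $\Pi^s_{j,\varphi,b}$ as the law at time $W$ when the external fields are exact, the reaction of the pair is removed, and all spins start at $+1$. By Lemma~\ref{lem:kl}, the first two changes cost $\lesssim N^{-1/2}$. Coupled relays then coalesce by Lemma~\ref{lem:chain}. After that, the pairs coalesce with probability bounded below in each unit of time. So the initial state is forgotten w.h.p., which proves (a).

For (b), let $X^b$ be the relay in this ideal process. Let $\tilde X^b$ be a comparison process of independent spins, with update means $f+b$. We couple all these processes and start them at $+1$. Since $f=\bar x_j+s\omega\bar x_j'$, the comparison process at time $W$ has the product law with means $\bar x_j(\varphi)+b$, up to $O(ne^{-W})$. Define $\Pi_{j,\varphi}$ as the average of this product law over $b$, tensored with $\pi_\varphi$. It does not depend on $s$.

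\emph{Step 1: response to the mask.} Fix $b$. By \eqref{eq:relay} and Lemma~\ref{lem:chain}, w.h.p.\ after time $D^2$,
\[
\|X^0-\bar x_j\|_\infty\lesssim N^{-1/2},\qquad\|X^b-\bar x_j\|_\infty\lesssim N^{-0.4}.
\]
Let $E=X^b-X^0-b$, and let $H^b$ be the fields of $X^b$. By \eqref{eq:input}, $H^b_B-H_B^0=(JE)_B+b_B/(1-f_B^2)$. Since $|\tanh H^0_B-f_B|\lesssim N^{-1/2}$, Taylor's theorem gives
\[
|\tanh H^b_B-\tanh H^0_B-b_B|\le|(JE)_B|+R^{O(1)}N^{-0.8}.
\]
Apply the second part of Lemma~\ref{lem:avg} with $\alpha=R^{O(1)}N^{-0.4}$, and repeat the iteration in the proof of Lemma~\ref{lem:chain}. W.h.p., for $t\ge3D^2$,
\begin{equation}\label{eq:resp}
\|X^b-X^0-b\|_\infty\lesssim N^{-0.7},\qquad\|\tilde X^b-\tilde X^0-b\|_\infty\lesssim N^{-0.7}.
\end{equation}
The second bound follows from Lemma~\ref{lem:avg} directly.

\emph{Step 2: the mask absorbs the fluctuations.} Let $t'=W-N^{-0.2}$ and $Z=X^0(t')-\tilde X^0(t')$. W.h.p.\ $\|Z\|_\infty\lesssim N^{-1/2}$; on the exceptional event redefine $Z=0$. Now let $b$ be random and put $b'=b+Z$.

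The vector $Z$ depends only on the updates up to $t'$, and not on $b$. Translating the uniform mask by $Z$ changes its law by $\lesssim N^{-0.1}$. So the joint law of $b'$ and the updates is within $\lesssim N^{-0.1}$ of the joint law of $b$ and the updates. This has two consequences. First, $\tilde X^{b'}(W)$ and $\tilde X^b(W)$ are that close in law. Second, the bound on $\tilde X$ in \eqref{eq:resp} holds with $b'$ in place of $b$, except with probability $\lesssim N^{-0.1}$. Outside an event of that probability,
\[
\|X^b(t')-\tilde X^{b'}(t')\|_\infty\lesssim N^{-0.7}.
\]

\emph{Step 3: the last updates remove the remaining difference.} On $[t',W]$, the update means of both $X^b$ and $\tilde X^{b'}$ are w.h.p.\ within $\lesssim N^{-1/2}$ of $f+b\in[-2/3,2/3]$. Replace both by $f+b$. By Lemma~\ref{lem:kl}, this costs $\lesssim(N^{-0.2}\cdot N\cdot N^{-1})^{1/2}=N^{-0.1}$.

Condition on the past up to $t'$. We may permute spins within blocks, so assume that the two configurations differ in $\lesssim N^{0.3}$ places. Condition also on the update times in $[t',W]$. W.h.p.\ at least $N^{0.8}/2$ spins are updated in each block. Their final values are independent signs with means in $[-2/3,2/3]$. The sum of these signs is unimodal on its parity class, with largest atom $O(N^{-0.4})$. Shifting it by an even integer of size $\lesssim N^{0.3}$ changes its law by $\lesssim N^{-0.1}$.

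Hence $X^b(W)$ and $\tilde X^b(W)$, averaged over $b$, are within $\lesssim N^{-0.1}$ in law. Both spin distributions are invariant under permutations within blocks, so the same bound holds for the full configurations.

\emph{Step 4: the pair.} W.h.p.\ the fields on the pair are within $\lesssim N^{-0.4}$ of $h^s$ during the last $D$ units of time. Condition on such a relay path. By Lemma~\ref{lem:kl}, Proposition~\ref{prop:pair}, and coalescence, the law of the pair at time $W$ is within $\lesssim N^{-0.4}$ of $\pi_\varphi$. This proves (b). \qed

\section{Proof of Proposition~\ref{prop:clock}}\label{app:clock}

The clock has four stages. A \emph{timer} issues resets and stores the route. An \emph{integrator} produces a slow rotation. A \emph{gear train} raises its frequency, and \emph{output rings} supply the harmonics. The load, counted as $N^2$ spins, is a fifth stage.

Links between stages always point to a later stage. Every block that sends such a link has at least $N^8n_*^2$ spins, where $n_*$ is the number of spins in all later stages. The \emph{one-way dynamics} deletes the reactions of these links and keeps the reactions inside each stage. The squares of the deleted fields sum to $O(N^{-8}\log^2n)$. By Lemma~\ref{lem:kl},
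\begin{equation}\label{eq:oneway}
\text{the true and one-way dynamics are within $N^{-3}$ over a time $2DN$.}
\end{equation}

We describe the stages from last to first. Each one needs an accuracy and a size from its predecessor that are powers of $N$ with absolute exponents. In the first three subsections we consider one cycle of the one-way dynamics, with time measured from its start.

The timer provides signals $\chi$ and $e_{j'}$, which are affine functions of its block averages with bounded coefficients. Lemma~\ref{lem:timer} will show that, for an absolute constant $\ell$ fixed below, w.h.p.\ the cycle outlasts $D^3/20$ and, until it ends,
\begin{equation}\label{eq:T}
\begin{gathered}
\chi\ge\tfrac12\ \text{ on }[D^2,D^3/20],\qquad\chi\ge-N^{-\ell}\ \text{ for }t\ge D^2,\\
|\chi|\le N^{-\ell}\ \text{ and }\ |e_{j'}-\mathbf 1_{j'=j}|\le N^{-\ell}\ \text{ for }t\ge W/2 .
\end{gathered}
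\end{equation}

A \emph{ring} is a family of equal blocks indexed by equally spaced angles $\alpha$. We write $\langle X\rangle_l$ for the average of $e^{\ii l\alpha}X_\alpha$ over the ring.

\subsection{Output rings}

Let $t_l$ be the Fourier coefficients of $\tanh(r_1\cos\vartheta+w_1)$. We first choose $r_1,w_1$ so that
\begin{equation}\label{eq:rich}
\sum_l(1+|l|)\,q^{|l|}/|t_{2l}|<\infty .
\end{equation}
For $a>0$, put $r_1=\pi/(2\sin1\sinh a)$ and $w_1=-r_1\cos1\cosh a$. The poles satisfy $\cos\vartheta=\cos1\cosh a+\ii k\sin1\sinh a$ with $k$ odd. The cosine maps horizontal lines to nested ellipses, so the lowest poles in the upper half-plane are $\pm1+\ii a$. They are simple, and the residue theorem gives
\[
t_l=\frac{2e^{-al}}{r_1|\sin(1+\ii a)|}\sin(l-\alpha_0)+O(e^{-a'l}),\qquad\tan\alpha_0=\cot1\tanh a,
\]
for some $a'>a$. By Borel--Cantelli, for almost every $a$ we have $|\sin(l-\alpha_0)|\ge l^{-2}$ for all large $l$.

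Each $t_l=t_{-l}$ is analytic in $a$. As $a\to0$ it tends to the Fourier coefficient of $\sgn(\cos\vartheta-\cos1)$, which is $2\sin l/(\pi l)$, or $2/\pi-1$ if $l=0$. These limits are nonzero, so for almost every $a$ no $t_l$ vanishes. Any such $a$ with $e^{-2a}>q$ gives \eqref{eq:rich}.

The gear train will supply $Z=e^{\ii(\psi+\omega t)/2}+O(N^{-5})$ for $t\ge W-D$. For each route $j'$, take a ring $X^{j'}$ of $N$ blocks of size $N^{12}$, with fields $r_1\re(Ze^{-\ii\alpha})+w_1e_{j'}$. The function $\tanh(r_1\cos\vartheta)$ has no even harmonics. So Lemma~\ref{lem:avg} gives, for $|l|\le D$ and $t\ge W$,
\[
\langle X^{j'}\rangle_{2l}=\mathbf 1_{j'=j}\frac{t_{2l}}{1+\ii l\omega}e^{\ii l(\psi+\omega t)}+O(N^{-5}).
\]
Part (c) then holds with
\[
\Lambda_{j',1}[F]=\sum_{|l|\le D}\hat F(l)\frac{1+\ii l\omega}{t_{2l}}\langle X^{j'}\rangle_{2l},\qquad\Lambda_{j',0}[F]=F(0)\,e_{j'} .
\]

\subsection{Gear train}

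Choose $K'$ and $\Omega_k=3^k\Omega_0$ with $\Omega_{K'+1}=\omega/2$ and $N^{-2}/3\le\Omega_0\le N^{-2}$. Define
\[
T(z)=\frac1{2\pi}\int_0^{2\pi} e^{-3\ii\vartheta}\tanh\big(r_0\cos\vartheta+\re(ze^{3\ii\vartheta})\big)d\vartheta .
\]
Fix $r_0\in(0,1)$ so small that $T(0)=-r_0^3/24+O(r_0^5)$ is nonzero. Let $g_1=2(1+\omega)/|T(0)|$. Choose an integer $\rho_1\ge16g_1^2$ such that $|T(z)|\ge|T(0)|/2$ for $|z|\le g_1/\rho_1$.

Take rings $X_0,\dots,X_{K'}$ with the same angles, each smaller than the previous one by a factor $\rho_1$. Ring $k$ receives the field $r_0\re(Z_ke^{-\ii\alpha})$, where $Z_0$ comes from the integrator and $Z_{k+1}=G_k\langle X_k\rangle_3$. For $k<K'$ it also feels the reaction $\rho_1^{-1}r_0\re(\bar G_k\langle X_{k+1}\rangle_1e^{-3\ii\alpha})$.

We choose the complex constants $G_k$ so that, with continuous angles, there is a rotating solution $X_{k,\alpha}=y_k(\Omega_k(t-t_0)-\alpha)$ with $Z_k=e^{\ii\Omega_k(t-t_0)}$. The conditions are
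\[
y_k+\Omega_ky_k'=\tanh\big(r_0\cos\vartheta+\re(z_ke^{3\ii\vartheta})\big),\qquad
z_k=\frac{r_0\bar G_k\hat y_{k+1}(1)}{\rho_1},\qquad G_k=\frac{1+3\ii\Omega_k}{T(z_k)},
\]
with $y_{K'+1}=0$. Solve them in decreasing order of $k$. The last two conditions define a continuous map of the disc $|G_k|\le g_1$ into itself, which has a fixed point by Brouwer's theorem. The first then determines a periodic $y_k$ with $|y_k|\le1$ and $|y_k'|=O(1)$.

With $p$ angles, this solution has defect $O(1/p)$. The rings form a chain of gain $g_1$, and $(4g_1)^{K'}=N^{O(1)}$. Take $p$ and the smallest block size to be large powers of $N$, and fix a large absolute constant $\ell\ge6$. By Lemma~\ref{lem:chain}, the input
\begin{equation}\label{eq:Z0}
Z_0=e^{\ii\Omega_0(t-t_0)}+O(N^{1-\ell})\qquad(t\ge W/2+D)
\end{equation}
gives the required output $Z=Z_{K'+1}$, with $\psi=-\omega t_0$. The gear train has $N^{O(1)}$ spins.

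\subsection{Integrator}

There are finitely many nonzero biases $\lambda_a$, weights $c_a>0$ symmetric under $\lambda\mapsto-\lambda$, and complex numbers $d_0,d_a$, such that
\begin{equation}\label{eq:jets}
\sum_ac_a\tanh(y+\lambda_a)=y+O(y^\ell),\qquad d_0+\sum_ad_a\tanh(y+\lambda_a)=e^{\ii y}+O(y^\ell).
\end{equation}
Indeed, $\tanh^{(r)}$ is a polynomial of degree $r+1$ in $\tanh$, so these derivatives are linearly independent. Finitely many of the vectors $(\tanh^{(r)}(\lambda))_{1\le r<\ell}$ therefore span, which gives the second identity.

For $r\ge2$ we have $\int_{\mathbb R}\tanh^{(r)}=0$, so no nonzero combination of these functions is nonnegative. The vectors $(\tanh^{(r)}(\lambda))_{2\le r<\ell}$ thus generate the whole space as a convex cone. We can therefore add further biases with positive weights to cancel the orders $2,\dots,\ell-1$. Adding mirror images and normalizing gives the first identity.

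Take blocks of sizes $\lceil c_aS_1\rceil$, with $S_1$ a large power of $N$, and couple all pairs of their spins with strength $1/S_1$. Put $y=\Omega_0+S_1^{-1}\sum_u\sigma_u$. Choose the external fields and the links from the timer so that block $a$ has field $y+\lambda_a+\Gamma\chi\sgn\lambda_a+O(1/S_1)$, for a large constant $\Gamma$. By the martingale bound in Lemma~\ref{lem:avg}, w.h.p.\ $y$ stays within $N^{-\ell}$ of a solution of
\[
\dot y=\Omega_0+\Theta_\chi(y)-y+O(N^{-\ell}),\qquad\Theta_\chi(y)=\sum_ac_a\tanh(y+\lambda_a+\Gamma\chi\sgn\lambda_a).
\]
The function $\Theta_\chi$ is odd. We follow the three conditions in \eqref{eq:T}.

When $\chi\ge1/2$, a large $\Gamma$ makes the slope of $\tanh$ at every attainable field at most $1/(4\sum_ac_a)$. So $y$ contracts to $O(\Omega_0)$ during the reset. The expected number of disagreements between two coupled copies also decays at rate at least $1/2$. They therefore coalesce within time $D$, w.h.p.

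When $\chi\ge-N^{-\ell}$, we have $0\le\Theta_\chi'(0)\le1+O(N^{-\ell})$, and hence $|\Theta_\chi(y)|\le|y|+O(N^{-\ell}+|y|^3)$. After the reset, $|y|$ therefore grows at rate at most $2\Omega_0$. It remains $O(1/N)$ until the cycle ends.

For $t\ge W/2$, the first identity in \eqref{eq:jets} gives $\dot y=\Omega_0+O(N^{-\ell})$. So $y=\Omega_0(t-t_0)+O(N^{1-\ell})$, where $t_0$ is determined by $y(W/2)$. By the second identity and Lemma~\ref{lem:avg}, the signal $Z_0=(1+\ii\Omega_0)(d_0+\sum_ad_aX_a)$ satisfies \eqref{eq:Z0}.

\subsection{Timer}

The timer is a line of blocks that switch on one after another. Small gates in the line hold the front for long random times, and a tree reports whether the front is in one of the long stretches before a gate.

We use densities $Y_B=(1+X_B)/2$ and write the fields as $\beta F_B/2$. An updated spin becomes $+1$ with probability $\sig(\beta F_B)$, where $\sig(z)=1/(1+e^{-z})$. Choose an integer $\Delta$ with $\log_\Delta8\le\kappa/2$, and let $L=\Delta^h$ be the first power of $\Delta$ that is at least $n^{1-\kappa}$. Put
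\[
k_0=\lfloor\tfrac1{11}\log N\rfloor,\qquad\delta_0=\frac1{200\Delta},\qquad p_0=e^{-\beta/20}.
\]
The constant $\beta$ is taken large in terms of $\kappa$. Let $S_0$ be $k_0$ times a power of two, at least $N^{2\ell+1}$, and large enough for the size condition between stages. We can take $S_0=N^{O(1)}$. Now fix $C_1$ so that $S_0\le n^{\kappa/4}$, and let $S=128\cdot8^hS_0$.

\emph{The line} has $L$ sections. Each consists of $D^3$ \emph{big} blocks of size $S$, then a \emph{gate} of size $k_0$, then blocks of sizes $k_0,2k_0,4k_0,\dots,S/2$. Number all these blocks consecutively, let $r_i=|B_{i+1}|/|B_i|\le2$, and set
\[
F_i=Y_{i-1}+r_iY_{i+1}+4Y_i-\tfrac12\quad\text{(non-gates)},\qquad F_i=Y_{i-1}+Y_{i+1}-1-5/\beta\quad\text{(gates)}.
\]

\emph{The tree} is the complete $\Delta$-ary tree with $L$ leaves, with blocks of size $8^kS_0$ at depth $k$. Set
\[
F=\sum_{\rm children}Y+\tfrac18Y_{\rm parent}-\tfrac12\quad\text{(internal nodes)},\qquad
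F=Y_{\rm first}-Y_{\rm last}+\tfrac18Y_{\rm parent}-\tfrac12\quad\text{(leaf $m$)}.
\]
Here ``first'' and ``last'' are the first and last big blocks of section $m$. They receive the reactions $\pm Y_{\rm leaf}/128$. Missing neighbors contribute zero.

\emph{The selectors} are $R$ further blocks of size $S_0$, one for each route, with $F=4Y-\frac12$. They and the blocks of the output rings are the output blocks.

These coefficients satisfy $|B|\,\partial F_B/\partial Y_{B'}=|B'|\,\partial F_{B'}/\partial Y_B$, so they define an Ising model of width $O(\beta\Delta)$. A spin's own contribution to $4Y$ is omitted. This omission, the reactions of the leaves, and the reactions of later stages change each $F$ by at most $1/100$, and they do not affect the gates. The whole clock has $O(L^{1+\kappa/2}S_0D^3)\le n/2$ spins.

Let $\Sigma_{j,m}$ be the set of timer states with the following two properties. Selector $j$, and all non-gate line blocks up to and including the first block of section $m$, have $Y\ge1/5$. All other selectors and all later line blocks have $Y\le\delta_0$. Let $\sigma^j$ be any clock state with timer in $\Sigma_{j,1}$. Let $\tau_{m+1}$ be the first time after $\tau_m$ at which the first block of section $m+1$ has $Y\ge1/4$, or $\tau_m+N$ if that is earlier.

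\begin{lemma}[One cycle]\label{lem:timer}
Suppose cycle $m<L$ starts with the timer in $\Sigma_{j,m}$.
\begin{enumerate}
\item[(i)] In both the true and the one-way dynamics, it ends in $\Sigma_{j,m+1}$ with probability $1-O(n^{-10})$.
\item[(ii)] In the one-way dynamics, w.h.p.\ it outlasts $D^3/20$ and \eqref{eq:T} holds.
\item[(iii)] In the one-way dynamics, with probability $1-o(1)$, it lasts at least $e^{k_0/100}$, and two coupled timers started in $\Sigma_{j,m}$ coalesce before it ends.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a mark \emph{exceptional} if it lies outside $[p_0,1-p_0]$. If $|F|\ge1/20$, any other mark gives the spin the sign of $F$. With probability $1-O(n^{-10})$, the following hold up to time $N$.
\begin{itemize}
\item Every spin is updated in every interval of length $D$.
\item In every block, the fraction of spins whose latest mark is exceptional is always at most $\delta_0$. In big blocks it is also at most $1/\beta$.
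\item At most $1/8$ of a big block is updated in any interval of length $1/10$.
\end{itemize}
These follow from Chernoff and union bounds. For the second, the failure probability for a given block and update time is at most $(2(2p_0)^{\delta_0})^{k_0}$, which is below $n^{-20}$ for large $\beta$. We work on this event.

Induction over the updates gives two rules.
\begin{itemize}
\item[(R1)] A non-gate line block that has density $Y_0\ge1/5$ at some time keeps $Y\ge Y_0-\delta_0$ and $F\ge1/20$ afterwards. A time $D$ later it has $Y\ge1-\delta_0$.
\item[(R2)] Let $B$ be a line block after the first block of section $m$. Until $Y_B$ reaches $1/4$, all blocks after $B$ have $F\le-1/20$ and $Y\le2\delta_0$. After time $D$ they have $Y\le\delta_0$.
\end{itemize}
In the same way, selector $j$ keeps $F\ge1/20$ and the other selectors keep $F\le-1/20$.

By these rules, the big blocks of section $m$ reach $1/4$ in order, at intervals between $1/10$ and $2D$. The last one does so at a time $t_*\in[D^3/20,2D^4]$. Leaf $m$ has $F\ge1/20$ on $[D,t_*)$ and $F\le-1/20$ after $t_*+D$. All other leaves have $F\le-1/20$ from time $D$ until the cycle ends.

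An internal node has $F\ge1/20$ if some child has $Y\ge1-\delta_0$. It has $F\le-1/20$ if all children have $Y\le\delta_0$. Each level responds within time $D$, and $(h+2)D\le D^2$. So the root has $Y\ge1-\delta_0$ on $[D^2,t_*]$, and the whole tree has $F\le-1/20$ from time $t_*+D^2$ until the cycle ends.

\emph{Proof of (i).} After $t_*+D$, the gate of section $m$ has $\beta F\ge-6$. Consider the following event in an interval of length two. Each gate spin is updated exactly once, in the first half, with mark at most $\sig(-6)$. Each spin of the next block is updated exactly once in the second half, with mark at most $1/2$. This event has probability at least $e^{-10k_0}\ge N^{-10/11}$, and it brings the next block to density one.

The remaining $O(\log n)$ blocks up to the next section then switch on within time $2D$ each. There are at least $N/3$ independent trials, so the cap $N$ is reached with probability at most $\exp(-N^{1/11}/3)$. Otherwise (R1) and (R2) place the final state in $\Sigma_{j,m+1}$.

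\emph{Proof of (ii).} Set the leaves to zero, and let $y^*$ solve $y^*_B=\sig(\beta F_B(y^*))$ on the internal nodes, with values in $[0,\delta_0]$. A solution exists by Brouwer's theorem. Define $\chi=Y_{\rm root}-y^*_{\rm root}$. The first condition in \eqref{eq:T} was shown above.

Below $-\beta/20$ the slope of $\sig$ is at most $p_0$. Put $\lambda=\beta p_0(\Delta+1)$, which is at most $1/\Delta$ for large $\beta$. At internal nodes, the coefficients of $F_B$ are positive and $F_B(y^*)\le-1/20$. So Lemma~\ref{lem:avg} gives, at all times after $D$,
\[
(y^*_B-Y_B(t))_+\le\lambda\sup_{[t-D,t]}\max_{B'\sim B}(y^*_{B'}-Y_{B'})_++O(D^2S_0^{-1/2}).
\]
Leaves contribute zero on the right. Iterating gives $\chi\ge-N^{-\ell}$ for $t\ge D^2$.

Once the whole tree has $F\le-1/20$, the same inequality holds with absolute values. Iterating it $h$ times from the root gives $|\chi|\le\lambda^h+O(D^2S_0^{-1/2})\le N^{-\ell}$ for $t\ge W/2$, since $\lambda^h\le1/L\le n^{-1/2}$.

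Finally, let $y^-\le\delta_0$ and $y^+\ge1-\delta_0$ be fixed points of $y\mapsto\sig(\beta(4y-\frac12))$. For selector $j'$, define $e_{j'}=(Y-y^-)/(y^+-y^-)$. The same contraction gives the last condition in \eqref{eq:T}.

\emph{Proof of (iii).} Consider the event that, at all times up to $e^{k_0/100}$, fewer than $k_0/4$ spins of the current gate have latest mark at most $\sig(-4)$, and at most $k_0/\beta$ spins of the next block have latest mark at most $p_0$. At a given update time it fails with probability at most
\[
(4e^{-3})^{k_0/4}+(e\beta p_0)^{k_0/\beta}\le2e^{-k_0/40}.
\]
These two blocks have $O(k_0e^{k_0/100})$ updates in expectation, so the event has probability $1-o(1)$. On it, induction over the updates shows that the gate keeps $\beta F\le-4$ and $Y<1/4$, and that the next block keeps $F\le-1/20$ and, after time $D$, $Y\le1/\beta$. By (R2), the cycle lasts at least $e^{k_0/100}$.

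These events depend only on the updates, so they apply to both coupled copies. During $[W/2,W]$, every timer block except the current gate then has $|F|\ge1/20$, with the same sign in both copies. An update in such a block creates a disagreement with probability at most $\beta p_0|F-F'|$. At the gate the probability is at most $\beta|F-F'|$.

Repeat the coalescence argument of Lemma~\ref{lem:chain}, killing the process if the sign condition fails. Use the maximum norm, with the gate's coordinate divided by $4\beta$. The coefficients of any $F$ have $\ell_1$ norm at most $\Delta+8$, and those of the gate have norm $2$. The influence matrix therefore has norm at most $\max\{1/2,\,4\beta^2p_0(\Delta+8)\}=1/2$. So the copies coalesce by time $W$ with probability $1-o(1)$.
\end{proof}

\subsection{Completion of the proof}

Let $Q_{j,m}$ be the law of cycle $m$ of the one-way clock started at $\sigma^j$. By Lemma~\ref{lem:timer}(i) and a union bound, w.h.p.\ every cycle $m$ starts in $\Sigma_{j,m}$, in both the true and the one-way dynamics. Part (b) follows from Lemma~\ref{lem:timer}(iii). Part (c) follows from Lemma~\ref{lem:timer}(ii) and the first three subsections.

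For (a), take two one-way clocks whose timers lie in $\Sigma_{j,m-D-1}$. Couple them afresh at the start of each cycle, measuring time in each copy from the start of its own cycle. In each cycle the timers coalesce with probability at least $1/2$, and then they stay together. So w.h.p.\ they agree after $D$ cycles. During the next reset, the integrators, the gear trains, and the output rings coalesce in turn, each within time $D$.

Thus, from any such starting state, cycle $m$ of the one-way clock has law within $O(n^{-5})$ of $Q_{j,m}$. Now run the true dynamics until $\tau_{m-D-1}$, and apply \eqref{eq:oneway} to the next $D+2$ cycles. In the one-way dynamics the clock does not depend on the updates of the load. So, given the clock path, the load follows Glauber dynamics in the fields that the path produces. This proves (a). \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

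In the model $\theta(s,\zeta)$, start the clock at $\sigma^j$, the load at $+1$, and the isolated spins uniformly. The isolated spins stay uniform and independent of the rest, so we ignore them. Let $\nu_{s,\zeta,j}$ be the occupation measure \eqref{eq:occ} up to $\tau_L$. By parts (a) and (b) of Proposition~\ref{prop:clock},
\[
\E\tau_L\ge(L-2D-1)(N^{1/2000}-1)\ge n^{1-\kappa}.
\]
So each $\nu_{s,\zeta,j}$ is $n^{-2+\kappa}$-metastable. By convexity, so is $\nu_{s,\zeta}=R^{-1}\sum_j\nu_{s,\zeta,j}$.

We approximate $\nu_{s,\zeta,j}$ by a distribution $\tilde\nu_{s,j}(\phi_j,b_j)$ that depends on only one entry of the table. Draw a clock path and a time $t$ from the normalization of
\[
\sum_{2D<m<L}Q_{j,m}(d\,\text{path})\,\mathbf 1\{0\le t<\text{duration}\}\,dt .
\]
Output the clock state at time $t$, and a load state drawn from $\Pi^s_{j,\varphi,b_j}$ with $\varphi=\phi_j+s(\psi+\omega t)$. Set $\psi=0$ on paths where it is undefined.

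By \eqref{eq:wire} and Proposition~\ref{prop:clock}(c), w.h.p.\ the relay receives the fields $I^s_{j,b_j}(\phi_j+s(\psi+\omega t))+O(N^{-4})$ for $t\ge W$. So Proposition~\ref{prop:relay}(a) applies to the window $[t-W,t]$ for every $t\ge2W$ in the cycle.

Before normalization, a cycle of mean duration $T_m$ therefore contributes an error $O(N\cdot N^{-2}+W+T_m/R)$. The first $2D$ cycles contribute at most $2DN$ in total. Since $T_m\ge N^{1/2000}\ge R^2$ and $L\ge N^2$, we obtain
\[
|\nu_{s,\zeta,j}-\tilde\nu_{s,j}(\phi_j,b_j)|_{TV}=O(1/R).
\]

Now average over the entry $(\phi_j,b_j)$. Given the clock path and $t$, the phase $\varphi$ is uniform and independent of $b_j$. By Proposition~\ref{prop:relay}(b), the average of $\tilde\nu_{s,j}$ is within $1/R$ of
\[
\bar\nu_j=(\text{law of the sampled clock state})\otimes\frac1{2\pi}\int_0^{2\pi}\Pi_{j,\varphi}\,d\varphi .
\]
This distribution does not depend on $s$.

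Let $\mathbb P_s=\E_\zeta\,\nu_{s,\zeta}^{\otimes M}$. The routes $j_1,\dots,j_M$ of the samples are distinct with probability at least $1-M^2/R$. Distinct routes have independent table entries. So, given distinct routes, the joint law of the samples is within $O(M/R)$ of $\bar\nu_{j_1}\otimes\dots\otimes\bar\nu_{j_M}$ for both values of $s$. Therefore
\[
|\mathbb P_0-\mathbb P_1|_{TV}=O(M^2/R).
\]
This is $o(1)$ for $M\le n^{c\kappa}$ with $c=c_0/(3C_1)$.

The events $|\hat\theta_{12}-1|<1$ and $|\hat\theta_{12}-3|<1$ are disjoint. Hence, for some $s$, the estimator has error at least one with $\mathbb P_s$-probability at least $1/2-o(1)$. The same then holds for some fixed table $\zeta$. The model $\theta(s,\zeta)$ and the distribution $\nu_{s,\zeta}$ prove the theorem. \qed

\end{document}
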